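# A short proof of the Kunisch–Rendl theorem on the infeasible active set method

Claude

*Autonomous unpublished manuscript*

**Key words:** Primal-dual active set method, convex programming, merit function.
**AMS Subject Classification:** 90C20, 90C33.

**Abstract**

Kunisch and Rendl gave two conditions on the Hessian of a strictly convex quadratic problem with upper bounds. Under either one, the primal-dual active set method decreases an augmented Lagrangian and stops after finitely many steps. A short proof of this theorem is given, with the original hypotheses and constants. It compares two consecutive iterates through a third point, the projection of the earlier iterate onto the feasible set. A separate argument shows that, for finite termination alone, the condition number in both hypotheses can be replaced by 1.

## 1 Introduction

Let $Q$ be a symmetric positive definite $n\times n$ matrix and let $b,d\in\mathbb R^n$. This note is concerned with the problem

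$$(P)\qquad \min\ J(x):=\tfrac12x^TQx+d^Tx\quad\text{subject to}\quad x\le b. \tag{1}$$

The primal-dual active set method goes back to work of Bergounioux, Ito and Kunisch [2] on optimal control. Applied to (P) it may cycle [4], so a convergence theorem needs some further hypothesis. Kunisch and Rendl [9, Theorem 3.4] supplied two, recalled below as (C1) and (C2). They proved that each forces a quantified decrease of a merit function, and hence finite termination. Their proof divides the indices into four classes and writes the change of $J$ as an indefinite block quadratic form, whose terms are then balanced against a penalty. Hungerländer [6, Section 5.5] follows the same plan to explain why it fails for two-sided bounds. We know of no other proof of the decrease estimate.

A second line of work treats the iteration as Newton's method for a piecewise linear equation. Barrios et al. [1, Theorem 4] obtain convergence if $\|Q-I\|<1/2$, which after multiplying $J$ by a constant means $\mathrm{cond}(Q)<3$. The norm bound $1/3$ of Griewank et al. [5] for absolute value equations corresponds, in the spectral norm and via the Cayley transform, to $\mathrm{cond}(Q)<4$. Ito and Kunisch [8] treat diagonally dominant systems by monitoring primal and dual infeasibility. These results do not give the decrease estimate of [9].

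Our purpose is a simpler proof of the whole theorem of [9]. The main observation is that the projection of an iterate onto the feasible set satisfies the equality constraints of both the current and the next subproblem. Expanding $J$ at this point about each of the two iterates replaces the partition, the block formula and the balancing. The proof uses nothing beyond elementary linear algebra.

Section 2 recalls the method. Sections 3.1 and 3.2 contain the complete proof. Section 3.3 is a supplement, not needed for that proof, which establishes termination under weaker conditions.

**Notation:** Let $N:=\{1,\dots,n\}$ and $\bar A:=N\setminus A$. Subvectors and submatrices are written $x_A$ and $Q_{A,B}$. Inequalities, minima and maxima of vectors are taken componentwise, and $x^+:=\max(x,0)$. A relation holds *on* $A$ if it holds for the components in $A$. We use the Euclidean and spectral norms, give an empty block the norm 0, and put $\|x\|_Q^2:=x^TQx$. The identity matrix is $I$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.

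## 2 The Algorithm

A point $x$ solves (P) exactly when there is a multiplier $s$ with

$$Qx+d+s=0,\qquad s_i(x_i-b_i)=0\ \ (i\in N),\qquad x\le b,\qquad s\ge0. \tag{2}$$

For $A\subseteq N$ consider the linear system

$$KKT(A)\qquad\quad Qx+d+s=0,\qquad x_A=b_A,\qquad s_{\bar A}=0.$$

Its solution exists and is unique because $Q_{\bar A,\bar A}$ is positive definite, and it satisfies the equations in (2). Starting from any $A\subseteq N$, the algorithm repeats the following steps.

1. Compute the solution $(x,s)$ of $KKT(A)$.
2. If $x\le b$ and $s\ge0$, stop. By (2), the pair is optimal.
3. Otherwise replace $A$ by

$$B:=\{i: x_i>b_i\ \text{ or }\ s_i>0\}. \tag{3}$$

## 3 Convergence Analysis

### 3.1 Sign Pattern

Throughout, $(x,s)$ and $(y,t)$ are consecutive iterates. Thus $(x,s)$ solves $KKT(A)$ and fails the stopping test, and $(y,t)$ solves $KKT(B)$. With $z:=y-x$ we have

$$y_B=b_B,\qquad t_{\bar B}=0,\qquad Qz=s-t. \tag{4}$$

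Every index satisfies $x_i=b_i$ or $s_i=0$, so (3) gives

$$x\ge b,\ s\ge0\ \text{ on }B,\qquad\qquad x\le b,\ s\le0\ \text{ on }\bar B. \tag{5}$$

### 3.2 Descent of the Merit Function

Let $D$ be the diagonal part of $Q$. The constants of [9] are

$$\mu:=\lambda_{\min}(Q),\qquad \nu:=\max_{K\subseteq N}\|Q_{K,\bar K}\|,\qquad q:=\lambda_{\min}(D),\qquad r:=\|Q-D\|,$$

and the penalty parameter is $c:=\|Q\|+\mu$. The merit function is

$$L_c(x,s):=J(x)+g^Ts^++\tfrac c2\|g\|^2,\qquad g:=\max(x-b,\,-s^+/c).$$

At an iterate, $s_i>0$ implies $x_i=b_i$ and $g_i=0$, while $s_i\le 0$ implies $g_i=(x_i-b_i)^+$. Every iterate therefore satisfies

$$2L_c(x,s)=2J(x)+c\,\|(x-b)^+\|^2. \tag{6}$$

We bound each of these two terms at the new iterate.

**Lemma 3.1** *Consecutive iterates satisfy $\;2J(y)+\mu\|z\|^2\le 2L_c(x,s)$.*

**Proof.** Let $p:=\min(x,b)$. Then $p=b$ on $A$, and by (5) also on $B$. Since $p-x$ vanishes on $A$ and $\nabla J(x)=-s$ vanishes on $\bar A$, the expansion of $J(p)$ about $x$ has no linear term. The same holds about $y$, with $B$ in place of $A$. Hence

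$$2J(y)+\|p-y\|_Q^2\;=\;2J(p)\;=\;2J(x)+\|p-x\|_Q^2, \tag{7}$$

and so

$$2J(y)+\mu\|p-y\|^2\le 2J(x)+\|Q\|\,\|p-x\|^2.$$

Add $\mu\|p-x\|^2$ to both sides. The left side becomes $2J(y)+\mu\|z\|^2$, because $p-y$ vanishes on $B$ and $p-x$ vanishes on $\bar B$. The right side becomes $2L_c(x,s)$, because $x-p=(x-b)^+$. ∎

**Lemma 3.2** *Consecutive iterates satisfy $\;\|(y-b)^+\|\le\min(\nu/\mu,\ r/q)\,\|z\|$.*

**Proof.** Let $K:=\{i:y_i>b_i\}\subseteq\bar B$, and let $u$ equal $z$ on $K$ and $0$ elsewhere. By (4) and (5) we have $z\ge y-b>0$ and $Qz=s\le0$ on $K$. Thus $\|(y-b)^+\|\le\|u\|$ and $u^TQz\le0$. For any symmetric matrix $M$ with $M_{K,\bar K}=0$ it follows that

$$\lambda_{\min}(M)\|u\|^2\le u^TMu=u^TMz\le u^T(M-Q)z\le\|M-Q\|\,\|u\|\,\|z\|. \tag{8}$$

Taking $M=D$ gives $q\|u\|\le r\|z\|$. Taking for $M$ the block diagonal matrix with blocks $Q_{K,K}$ and $Q_{\bar K,\bar K}$ gives $\mu\|u\|\le\nu\|z\|$, since then $\lambda_{\min}(M)\ge\mu$ and $\|M-Q\|=\|Q_{K,\bar K}\|\le\nu$. ∎

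With $\mathrm{cond}(Q)=\|Q\|/\mu$, the hypotheses of Kunisch and Rendl read

$$\text{(C1)}\quad \mathrm{cond}(Q)<\Big(\frac\mu\nu\Big)^2-1,\qquad\qquad \text{(C2)}\quad \mathrm{cond}(Q)<\Big(\frac qr\Big)^2-1,$$

where a quotient with zero denominator is $+\infty$.

**Theorem 3.3** (Kunisch and Rendl [9, Theorem 3.4]) *Let $c=\|Q\|+\mu$ and*

$$c_1:=c\Big(\frac\nu\mu\Big)^2-\mu,\qquad c_2:=c\Big(\frac rq\Big)^2-\mu.$$

*Let $j\in\{1,2\}$ and suppose that* (C$j$) *holds. Then $c_j<0$, and any two consecutive iterates satisfy*

$$2\big(L_c(y,t)-L_c(x,s)\big)\le c_j\|y-x\|^2<0.$$

*For all $b,d\in\mathbb R^n$ and every initial set, the algorithm stops at the solution of (P) after finitely many iterations.*

**Proof.** By (6) and the two lemmas,

$$2L_c(y,t)=2J(y)+c\,\|(y-b)^+\|^2\le 2L_c(x,s)+c_j\|z\|^2.$$

As $c/\mu=\mathrm{cond}(Q)+1$, condition (C$j$) says precisely that $c_j<0$.

If $z=0$, then (4) gives $x=b$ on $B$ and $s=0$ on $\bar B$. By (5) the pair $(x,s)$ would then have passed the stopping test. So $z\ne0$, and $L_c$ decreases strictly. Since the active set determines the iterate, none of the $2^n$ subsets of $N$ is used twice. ∎

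**Remark 3.4** The proof compares with that of [9] as follows.

1. Identity (7) does the work of the four-class partition, of Lemmas 3.1 and 3.2 and of Proposition 3.3 in [9]. It also removes the separate coefficients in (16) and (17) of that paper. The value $\|Q\|+\mu$ of the penalty parameter is simply what results from completing $\mu\|p-y\|^2$ to $\mu\|z\|^2$.
2. The inequality $u^TQz\le0$ is due to Kunisch and Rendl [9, (15)]. They continue with one estimate for (C1) and another for (C2). The single line (8) covers both.
3. Each half of (7) is Pythagoras' theorem in the $Q$-norm. Other energy-norm identities for the iterates appear in [10, Section 5]. Projecting an infeasible iterate is a familiar device in safeguarded versions of the method, compare [7]. Here the projection enters only the analysis.

### 3.3 Weaker Conditions for Termination

If only termination is wanted, the merit function can be avoided. As in [8], we follow the violation of the inequalities in (2), here measured in a weighted Euclidean norm.

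**Proposition 3.5** *Suppose that $\gamma^{-1}W\preceq Q\preceq\gamma W$, where $\gamma\ge1$ and $W$ is diagonal and positive definite. Put*

$$v(x,s):=W^{1/2}(x-b)^++W^{-1/2}(-s)^+.$$

*Then consecutive iterates satisfy*

$$\|v(y,t)\|\le\tfrac12(\gamma-\gamma^{-1})\,\|v(x,s)\|.$$

*If $\gamma<1+\sqrt2$, the algorithm stops after finitely many iterations for all $b$, $d$ and every initial set.*

**Proof.** Multiply the primal variables and $b$ by $W^{1/2}$, multiply the dual variables and $d$ by $W^{-1/2}$, and replace $Q$ by $W^{-1/2}QW^{-1/2}$. This preserves the systems $KKT(A)$, the stopping test and the rule (3). We may therefore assume $W=I$.

Write $v:=v(x,s)\ge 0$. By (4) and (5),

$$v_B=-z_B,\qquad v_{\bar B}=-(Qz)_{\bar B}.$$

Collect the remaining components of $z$ and $Qz$ in a vector $f$, by setting $f_B:=(Qz)_B$ and $f_{\bar B}:=z_{\bar B}$. Then

$$\|f\|^2+\|v\|^2=\|z\|^2+\|Qz\|^2,\qquad f^Tv=-z^TQz.$$

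On $B$ we have $y=b$ and $-t=Qz-s\le f$. On $\bar B$ we have $t=0$ and $y-b\le z=f$. With $\alpha:=\frac12(\gamma+\gamma^{-1})$ this gives $0\le v(y,t)\le f^+\le(f+\alpha v)^+$, and therefore

$$\|v(y,t)\|^2\le\|f+\alpha v\|^2=(\alpha^2-1)\|v\|^2+z^T(Q^2-2\alpha Q+I)z.$$

As in the usual proof of the Kantorovich inequality, $Q^2-2\alpha Q+I=(Q-\gamma I)(Q-\gamma^{-1}I)\preceq0$. The estimate follows, since $\alpha^2-1=\frac14(\gamma-\gamma^{-1})^2$.

If $\gamma<1+\sqrt2$, then $\frac12(\gamma-\gamma^{-1})<1$. Until the algorithm stops we have $v\ne0$, so $\|v\|$ decreases strictly and no active set recurs. ∎

**Corollary 3.6** *The algorithm stops after finitely many iterations, for all $b$, $d$ and every initial set, if one of the following holds:*

$$\text{(a)}\ \ 1<\Big(\frac\mu\nu\Big)^2-1,\qquad \text{(b)}\ \ 1<\Big(\frac qr\Big)^2-1,\qquad \text{(c)}\ \ \mathrm{cond}(Q)<3+2\sqrt2.$$

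**Proof.** In each case we find $W$ and $\gamma<1+\sqrt2$ as in Proposition 3.5. Note that $(1+\sqrt2)^2=3+2\sqrt2$.

(a) We use a standard averaging argument, compare [3]. Let $E$ be diagonal with entries $1$ on a set $K$ and $-1$ on $\bar K$. Then $\|Q-EQE\|=2\|Q_{K,\bar K}\|\le2\nu$. The average of $EQE$ over all $K\subseteq N$ is $D$, so $\|Q-D\|\le2\nu$. Since $\mu I\preceq D$ and $\mu I\preceq Q$, we obtain

$$Q\preceq D+2\nu I\preceq\gamma D,\qquad D\preceq Q+2\nu I\preceq\gamma Q,$$

with $\gamma:=1+2\nu/\mu<1+\sqrt2$. Take $W=D$.

(b) Let $\rho:=r/q<1/\sqrt2$. From $rI\preceq\rho D$ we get $(1-\rho)D\preceq Q\preceq(1+\rho)D$. Take $W=\sqrt{1-\rho^2}\,D$ and $\gamma^2=(1+\rho)/(1-\rho)<3+2\sqrt2$.

(c) Take $W=\sqrt{\mu\|Q\|}\;I$ and $\gamma^2=\mathrm{cond}(Q)$. ∎

## 4 Discussion

The theorem of Kunisch and Rendl comes down to the identity (7) and the inequality (8). Both hold for every symmetric positive definite $Q$. Conditions (C1) and (C2) enter only at the end, to fix the sign of a constant. Corollary 3.6 shows that for termination alone, $\mathrm{cond}(Q)$ may be replaced by 1 in both conditions. All results here concern one-sided bounds and exact solution of the linear systems, and we do not claim that the thresholds in Corollary 3.6 are best possible.

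## References

[1] J.G. BARRIOS, J.Y. BELLO CRUZ, O.P. FERREIRA, and S.Z. NÉMETH. A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming. arXiv:1508.01582, 2015.

[2] M. BERGOUNIOUX, K. ITO, and K. KUNISCH. Primal-dual strategy for constrained optimal control problems. *SIAM Journal on Control and Optimization*, 37:1176–1194, 1999.

[3] R. BHATIA. Pinching, trimming, truncating, and averaging of matrices. *American Mathematical Monthly*, 107:602–608, 2000.

[4] F.E. CURTIS, Z. HAN, and D.P. ROBINSON. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60:311–341, 2015.

[5] A. GRIEWANK, J.-U. BERNT, M. RADONS, and T. STREUBEL. Solving piecewise linear systems in abs-normal form. *Linear Algebra and its Applications*, 471:500–530, 2015.

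[6] P. HUNGERLÄNDER. Algorithms for convex quadratic programming. arXiv:1409.5222, 2014.

[7] P. HUNGERLÄNDER and F. RENDL. An infeasible active set method with combinatorial line search for convex quadratic problems with bound constraints. Preprint, Optimization Online, 2016, revised 2017.

[8] K. ITO and K. KUNISCH. Convergence of the primal-dual active set strategy for diagonally dominant systems. *SIAM Journal on Control and Optimization*, 46:14–34, 2007.

[9] K. KUNISCH and F. RENDL. An infeasible active set method for convex problems with simple bounds. Preprint, August 1, 2000. Journal version in *SIAM Journal on Optimization*, 14:35–52, 2003. Statement and equation numbers refer to the preprint.

[10] I.P.A. PAPADOPOULOS and M. HINTERMÜLLER. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.
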